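\documentclass[12pt]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{algorithmicx, algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Cx}{\mathbf{C}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Universality of the small-curvature approximation and condition-free convergence of the Levenberg-Marquardt algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gauss-Newton Hessian and the geodesic acceleration both neglect terms proportional to the extrinsic curvature of the model graph. Transtrum and Sethna suggested, on numerical evidence, that this curvature is small for nearly all models. We prove that it is small for every analytic model at most parameter values. With damping $\lambda$, the tangent plane of the graph can turn at a rate $\lambda^{-1/2}$, but at a Gaussian random point the rate is only logarithmic in $1/\lambda$. The bound is a single log-determinant, has no other dependence on the numbers of parameters or data points, and is sharp. We deduce that, for a typical true parameter, a Levenberg-Marquardt iteration reaches prediction error $\epsilon$ from every start in a ball whose radius is an inverse power of $\log(1/\epsilon)$. In the worst case this radius is at most of order $\sqrt\epsilon$. With geodesic corrections of logarithmic order, $O(\log(1/\epsilon))$ Jacobians suffice. No rank condition, error bound or tangential cone condition is assumed, and noise may keep the residuals far larger than $\epsilon$.
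\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

Fitting a model $y:\R^N\to\R^M$ to data $y^{\rm obs}$ by least squares amounts to minimizing the cost
\begin{equation}
  C(\theta)=\frac12|r(\theta)|^2,\qquad r(\theta)=y(\theta)-y^{\rm obs}.
\end{equation}
Let $J$ and $K$ be the arrays of first and second derivatives of $y$. The Levenberg-Marquardt algorithm\cite{Levenberg,Marquardt} takes the step
\begin{equation}
  \delta\theta_1=-G^{-1}J^Tr,\qquad G=J^TJ+\lambda,
\end{equation}
and geodesic acceleration\cite{TMS2010,TMS2011} adds the correction $\delta\theta_2=-\frac12G^{-1}J^TK(\delta\theta_1,\delta\theta_1)$. Transtrum and Sethna\cite{TS2012} observed that the leading term omitted by these formulas is the $N\times N$ matrix $r^TPK$, where
\begin{equation}
  P=1-JG^{-1}J^T=\lambda(JJ^T+\lambda)^{-1}.
\end{equation}
The factor $PK$ measures the extrinsic curvature of the \emph{model graph}, the surface traced by $(y(\theta),\sqrt\lambda\,\theta)$, and does not involve the data. They argued that small curvature justifies the algorithm much more broadly than small residuals do, and that the curvature is small for almost any model.

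The evidence for this claim has been numerical and heuristic. Bates and Watts\cite{BatesWatts} found extrinsic curvature to be smaller than parameter-effects curvature in each of twenty-four examples. Transtrum, Machta and Sethna\cite{TMS2010,TMS2011} found the same in \emph{sloppy} models, whose Jacobians have singular values spread over many decades, and offered an explanation by interpolation. The part of that explanation concerning the widths of the model manifold has since been made rigorous\cite{Quinn}. To our knowledge the part concerning curvature has not.

To make the claim precise, consider the rate at which the tangent plane of the graph turns as the parameters move,
\begin{equation}
  \label{eq:kappa}
  \kappa_\lambda(\theta)^2=\sum_{i=1}^N\tr\left[G^{-1}(\partial_iJ)^TP\,(\partial_iJ)\right].
\end{equation}
For all vectors $a$ and $b$ we have $|P^{1/2}K(a,b)|\le\kappa_\lambda|a|\,|G^{1/2}b|$. The size of the omitted matrix relative to the retained one therefore satisfies
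\begin{equation}
  \label{eq:relative}
  \left|G^{-1/2}(r^TPK)G^{-1/2}\right|\le\kappa_\lambda|r|/\sqrt\lambda .
\end{equation}
A bound on $K$ gives only $\kappa_\lambda=O(\lambda^{-1/2})$, and this is attained at some points of very simple models. Since accurate fits of sloppy models require tiny $\lambda$, the question is whether $\kappa_\lambda$ is usually much smaller.

Convergence theory has a corresponding gap. The classical radius of convergence is proportional to the smallest singular value of $J$\cite{DennisSchnabel}, which for a sloppy model is negligible. Later results replace full rank by an error bound\cite{YF,Bergou} or a H\"older error bound\cite{Ahookhosh}, whose constants then play the same role. The theory of ill-posed problems avoids such constants, but assumes a strong restriction on the nonlinearity, the tangential cone condition\cite{Hanke}.

Here we show that analyticity alone addresses both difficulties, once a set of parameters of small probability is excluded. In section \ref{sec:derivation} we prove that $\kappa_\lambda=O(\Phi/\delta)$ outside a set of probability $\delta$, where $\Phi$ is a bound on $1+\log\det(1+J^\dagger J/\lambda)$ over a complex domain. In section \ref{sec:convergence} we show that this flatness, holding at all values of $\lambda$ at once, prevents the graph from folding back on itself near a typical true parameter. This gives a basin of attraction and an iteration bound in which the small singular values of $J$ do not appear. In section \ref{sec:relation} we show that the curvature bound is sharp, that the radius of the basin is sharp up to two logarithms, and that an exceptional set is unavoidable.

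\section{Derivation of the curvature bound}
\label{sec:derivation}

We write $|\cdot|$ for the Euclidean norm of a real or complex vector and for the operator norm of a matrix. For a vector function $f$, $|\nabla^kf|_F^2$ is the sum of $|\partial_{i_1}\cdots\partial_{i_k}f|^2$ over all $i_1,\dots,i_k$. The letters $c_0,c_1,c_2$ denote positive absolute constants.

A typical parameter will mean a standard Gaussian vector in $\R^N$. A Gaussian with any mean and any covariance $\Sigma>0$ reduces to this by an affine change of variables, which corresponds to damping with $\lambda\Sigma^{-1}$. We make one assumption about the model throughout.

\textbf{Assumption}

Let $\Omega$ be the open unit ball of a norm $\|\cdot\|$ on $\Cx^N$ with $\|\theta\|\le|\theta|$, and suppose that a standard Gaussian vector in $\R^N$ lies in $\Omega$ with probability $\pi_\Omega\ge1/2$. The model $y$ is holomorphic on $4\Omega$, is real at real points, and satisfies $|J|^2\le\beta$ on $4\Omega$.

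For example, $\Omega$ may be the polydisc of radius $\sqrt{2\log(2N/\delta)}$ with $\delta\le1/2$, for which $\pi_\Omega\ge1-\delta$. Every real analytic model satisfies the assumption for a sufficiently narrow Gaussian about any given point, and an entire model satisfies it for every Gaussian. Our bounds are expressed through
\begin{equation}
  \label{eq:Phi}
  \Phi(\lambda)=1+\sup_{4\Omega}\log\det\left(1+J^\dagger J/\lambda\right)\le1+\min(M,N)\log(1+\beta/\lambda).
\end{equation}
Note that small singular values only make $\Phi$ smaller.

We put $\mu=\sqrt\lambda$ and rescale the model graph as
\begin{equation}
  F_\mu(\theta)=(y(\theta)/\mu,\ \theta),\qquad A_\mu(\theta)a=(J(\theta)a/\mu,\ a).
\end{equation}
Thus $A_\mu$ is the derivative of $F_\mu$. Its range $T_\mu(\theta)\subset\Cx^{M+N}$ is the tangent plane, and $\Pi_\mu(\theta)$ denotes the orthogonal projection onto it. The projection involves $G^{-1}$ and is hard to control directly. We use instead the Pl\"ucker vector of the plane,
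\begin{equation}
  \omega_\mu=\partial_1F_\mu\wedge\cdots\wedge\partial_NF_\mu ,
\end{equation}
whose entries are the $N\times N$ minors of $A_\mu$. It is holomorphic, and by the Cauchy-Binet formula
\begin{equation}
  \label{eq:omegabound}
  1\le|\omega_\mu|^2=\det(1+J^\dagger J/\lambda)\le\exp\Phi(\lambda)\qquad\textrm{on }4\Omega .
\end{equation}
The lower bound is supplied by the damping. Together the two bounds will let us treat $\omega_\mu$ as a polynomial of degree about $\Phi$, and a polynomial is rarely much smaller than its derivatives. In analogy with Smale's invariant\cite{Smale}, define
\begin{equation}
  \Gamma(f,\theta)=\sup_{k\ge1}\left(\frac{|\nabla^kf(\theta)|_F}{k!\,|f(\theta)|}\right)^{1/k}.
\end{equation}

The following Lemma is a relative anticoncentration inequality of the kind introduced by Kane\cite{Kane}. The rotation argument in its proof is his, and the passage to vectors and to higher derivatives follows Kelley and Meka\cite{KelleyMeka}. Gradient bounds linear in the degree also appear in reference \cite{PTF}. We give a full proof of the form that we need.

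\textbf{Lemma 1}

Let $f$ be a nonzero real vector-valued polynomial on $\R^N$ of degree at most $n$, and let $X$ be standard Gaussian. Then $\Pr[\Gamma(f,X)>L]\le2000\,n/L$ for every $L>0$.

\textbf{Proof}

First let $q(\varphi)$ be a nonzero real trigonometric polynomial of degree $m\le n$. We use a standard proof of Kolmogorov's weak-type inequality. Put $w=\exp(i\varphi)$. Factoring $q$ and reflecting roots in the unit circle gives $|q|={\rm const}\cdot\prod_{j=1}^{2m}|1-b_jw|$ with $|b_j|\le1$. Hence $q'/q={\rm Im}\,h(w)$ away from the zeros of $q$, where
\[ h(w)=\frac12\sum_{j=1}^{2m}\frac{1+b_jw}{1-b_jw}. \]
In the unit disc ${\rm Re}\,h\ge0$, and $h(0)=m$. For $\tau>0$ the harmonic function
\[ {\rm Re}\,\frac{2h}{h+\tau}=1+\frac{|h|^2-\tau^2}{|h+\tau|^2} \]
takes values in $[0,2]$, and is at least $1$ where $|h|\ge\tau$. Its mean over the circle is $2m/(m+\tau)$. So $|q'|>\tau|q|$ on a fraction at most $2n/\tau$ of the circle.

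Next let $q$ be a scalar polynomial on $\R^N$ of degree at most $n$, and let $Y$ be an independent copy of $X$. For each $\varphi$, the vector $X\cos\varphi+Y\sin\varphi$ and its $\varphi$-derivative have the same joint law as $(X,Y)$. Applying the previous bound to $q(X\cos\varphi+Y\sin\varphi)$ and averaging gives
\begin{equation}
  \label{eq:scalar}
  \Pr\left[\,|Y^T\nabla q(X)|>\tau|q(X)|\,\right]\le2n/\tau .
\end{equation}

Now take $q=\zeta^Tf$, with $\zeta$ another independent standard Gaussian vector, and put $Z=Y^T\nabla q(X)$. Condition on a value of $X$ with $|\nabla f|_F>\tau|f|$. Then $\Ex Z^2=|\nabla f|_F^2$ and $\Ex Z^4\le9(\Ex Z^2)^2$, so the Paley-Zygmund inequality gives $|Z|\ge|\nabla f|_F/2$ with probability at least $(3/4)^2/9=1/16$. Also $|q|>3|f|$ with probability less than $1/32$. Thus $|Z|>\tau|q|/6$ with conditional probability at least $1/32$, and Eq.~(\ref{eq:scalar}) implies
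\begin{equation}
  \label{eq:vector}
  \Pr\left[\,|\nabla f(X)|_F>\tau|f(X)|\,\right]\le384\,n/\tau .
\end{equation}

Finally, for $1\le j\le\deg f$ put $Q_j=|\nabla^jf(X)|_F/|\nabla^{j-1}f(X)|_F$, which is almost surely well defined. Applying Eq.~(\ref{eq:vector}) to $\nabla^{j-1}f$ and integrating the tail gives $\Ex\log_+(Q_j/j\tau)\le384\,n/(j\tau)$. Hence
\[ V=\sum_j\frac1j\log_+\frac{Q_j}{j\tau} \]
has $\Ex V\le640\,n/\tau$. For every $k\le\deg f$,
\[ \left(\frac{|\nabla^kf|_F}{k!\,|f|}\right)^{1/k}=\tau\exp\left(\frac1k\sum_{j\le k}\log\frac{Q_j}{j\tau}\right)\le\tau\exp V . \]
Therefore $\Pr[\Gamma>3\tau]\le\Pr[V>1]\le640\,n/\tau$, and we take $\tau=L/3$.

We can now prove the small-curvature approximation, together with a bound on all higher derivatives of the tangent plane.

\textbf{Theorem 1}

Let $\lambda=\mu^2>0$. At every real $\theta\in\Omega$ we have $\kappa_\lambda(\theta)\le\Gamma(\omega_\mu,\theta)$. If $\theta$ is standard Gaussian, then for every $L>0$
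\begin{equation}
  \label{eq:thm1}
  \Pr\left[\,\theta\in\Omega\ \textrm{ and }\ \Gamma(\omega_\mu,\theta)>L\,\right]\le c_0\,\frac{\Phi(\lambda)}{L}.
\end{equation}

\textbf{Proof}

We drop the subscript $\mu$. Fix a real $\theta$ and let $a_1,\dots,a_N$ be the columns of $\mu G(\theta)^{-1/2}$. The vectors $A(\theta)a_j$ are orthonormal, and the function $Aa_1\wedge\cdots\wedge Aa_N$ equals $\omega/|\omega(\theta)|$. Differentiate it with respect to $\theta_i$, holding the $a_j$ fixed. At $\theta$ the result is a multiple of $\omega(\theta)$ plus $N$ terms, in the $j$th of which the factor $Aa_j$ is replaced by $(1-\Pi)(\partial_iA)a_j$. These $N+1$ terms are mutually orthogonal. Since $|(1-\Pi)(x,0)|^2=x^TPx$ for $x\in\R^M$,
\[ \frac{|\nabla\omega|_F^2}{|\omega|^2}\ge\sum_{i,j}|(1-\Pi)(\partial_iA)a_j|^2=\kappa_\lambda^2 . \]
This proves the first assertion.

Let $f$ be the Taylor polynomial of $\omega$ at the origin of degree $n=\lceil\Phi\rceil$. It is real and nonzero. For $\theta\in2\Omega$, Cauchy's estimate for $\tau\mapsto\omega(\tau\theta)$ on $|\tau|\le2$ and Eq.~(\ref{eq:omegabound}) bound the homogeneous term of degree $j$ by $2^{-j}\exp(\Phi/2)$. The remainder $b=\omega-f$ therefore satisfies $|b|\le2^{-n}\exp(\Phi/2)\le1$ on $2\Omega$.

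We must bound the derivatives of $b$ without losing a power of $N$. Let $\theta\in\Omega$. Since $\theta+\Omega\subset2\Omega$, Cauchy's estimate gives
\begin{equation}
  \label{eq:cauchy}
  |\nabla^kb(\theta)[\zeta,\dots,\zeta]|\le k!\,\|\zeta\|^k\qquad\textrm{for all }\zeta\in\Cx^N .
\end{equation}
Take $\zeta=(X+iY)/\sqrt2$ with $X$ and $Y$ independent standard Gaussians. By Wick's formula the left side has mean square $k!\,|\nabla^kb|_F^2$. For the right side we use Gaussian concentration: the Euclidean $s$-neighborhood of a set of probability at least $1/2$ has probability at least $1-\exp(-s^2/2)$\cite{Ledoux}. Applied to $\Omega\cap\R^N$, it gives $\Pr[\|X\|>1+s]\le\exp(-s^2/2)$, so
\[ \left(\Ex\|\zeta\|^{2k}\right)^{1/2k}\le\sqrt2\left(1+(2^kk!)^{1/2k}\right)\le4\,(k!)^{1/2k}. \]
Eq.~(\ref{eq:cauchy}) now yields $|\nabla^kb(\theta)|_F\le4^kk!$.

At a real $\theta\in\Omega$ with $f(\theta)\ne0$ we have $|\omega|\ge1$ and $|f|\le|\omega|+1\le2|\omega|$. Consequently
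\[ \frac{|\nabla^k\omega|_F}{k!\,|\omega|}\le2\,\Gamma(f,\theta)^k+4^k, \]
and $\Gamma(\omega,\theta)\le2\Gamma(f,\theta)+4$. For $L>8$ the event in Eq.~(\ref{eq:thm1}) thus almost surely forces $\Gamma(f,\theta)>L/4$. As $n\le2\Phi$, Lemma 1 gives the result with $c_0=16000$. For $L\le8$ the right side exceeds one, and the proof is complete.

Theorem 1 also applies to the undamped model manifold. Let $a$ be a unit right singular vector of $J$ with singular value $s\ge\sqrt\lambda$, and let $P_0\le P$ project onto the orthogonal complement of the range of $J$. The extrinsic curvature of the manifold in the direction $a$ is
\begin{equation}
  |P_0K(a,a)|/s^2\le\sqrt2\,\kappa_\lambda/s ,
\end{equation}
whereas the total curvature of the parameter line is $|K(a,a)|/s^2$. In a sloppy direction with appreciable nonlinearity, almost all of the curvature is therefore of the parameter-effects kind. In stiff directions no such conclusion is possible, as a circle shows.

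Large residuals are harmless when they consist of noise. Suppose that at the given $\theta$ the residual is random with $\Ex\,rr^T\le\sigma^2$. Then Eq.~(\ref{eq:kappa}) shows that the Frobenius norm of the matrix in Eq.~(\ref{eq:relative}) has root mean square at most $\kappa_\lambda\sigma/\sqrt\lambda$, although $|r|$ may be of order $\sigma\sqrt M$.

\section{Convergence}
\label{sec:convergence}

We treat the Levenberg-Marquardt step, geodesic acceleration and their higher order versions together. Given a point $\theta$, with $J$ and $r$ evaluated there, consider the curve with $\theta(0)=\theta$ defined by
\begin{equation}
  \label{eq:curve}
  J^T\left[y(\theta(\tau))-y(\theta)\right]+\lambda\left[\theta(\tau)-\theta\right]=-\tau J^Tr .
\end{equation}
It has a unique power series solution $\theta(\tau)=\theta+\sum_j\tau^j\delta\theta_j$, given by
\begin{equation}
  \label{eq:recursion}
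  \delta\theta_1=-G^{-1}J^Tr,\qquad
  \delta\theta_j=-G^{-1}J^T\,[\tau^j]\,y\Big(\theta+\sum_{i<j}\tau^i\delta\theta_i\Big)\quad(j\ge2),
\end{equation}
where $[\tau^j]$ extracts a Taylor coefficient. These corrections are due to Brooks\cite{Brooks}, and the curve is an orthographic retraction\cite{Absil} on the model graph. Keeping $p$ terms gives the usual step for $p=1$ and geodesic acceleration for $p=2$. For any $p$, a step needs one Jacobian, one factorization, and $p-1$ derivatives of $y$ along a curve.

We measure the step on the graph, and choose $\lambda$ so that $|A_\mu\delta\theta_1|=\Delta$. With $g=J^Tr$, this reads
\begin{equation}
  \label{eq:radius}
  g^T(J^TJ+\lambda)^{-1}g=\lambda\Delta^2 ,
\end{equation}
which has exactly one solution $\lambda>0$ when $g\ne0$. The damped linear model then predicts a decrease $\lambda\Delta^2/2$ in the cost, and we accept a step that achieves half of it.

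\textbf{Algorithm 1}

\begin{algorithmic}
\State Given $\theta_0$, an order $p\ge1$, and $\Delta_0=\hat\Delta>0$
\For{$k=0,1,2,\dots$, while $g\ne0$ at $\theta_k$}
  \State Find $\lambda$ from Eq.~(\ref{eq:radius}) with $\Delta=\Delta_k$
  \State Set $\theta_+=\theta_k+\delta\theta_1+\cdots+\delta\theta_p$ using Eq.~(\ref{eq:recursion})
  \If{$\theta_+$ is in the domain of $y$ and $C(\theta_k)-C(\theta_+)\ge\lambda\Delta_k^2/4$}
    \State $\theta_{k+1}=\theta_+$ and $\Delta_{k+1}=\min(2\Delta_k,\hat\Delta)$
  \Else
    \State $\theta_{k+1}=\theta_k$ and $\Delta_{k+1}=\Delta_k/4$
  \EndIf
\EndFor
\end{algorithmic}

This follows the trust region scheme of reference \cite{TS2012}. The main changes are that the step is measured on the graph, that the predicted decrease is computed from $\delta\theta_1$ alone, and that no test on $|\delta\theta_2|/|\delta\theta_1|$ is made.

We now suppose that the data come from a standard Gaussian true parameter $\theta^*$, with an error $e$:
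\begin{equation}
  \label{eq:data}
  r(\theta)=y(\theta)-y(\theta^*)+e,\qquad \Ex[\,ee^T\mid\theta^*]\le\sigma^2 .
\end{equation}
This covers uncorrelated noise of variance $\sigma^2$ in each of the $M$ residuals, as well as any error with $|e|\le\sigma$. Fix an accuracy $\epsilon>0$ and a number $\delta\in(0,1)$, and put
\begin{equation}
  \ell=\log(3+\sqrt\beta/\epsilon),\qquad\Phi=\Phi(\epsilon^2),\qquad\eta=\frac1{1000\,\ell}.
\end{equation}
For the rest of this section the radius $\rho>0$ and the noise level satisfy
\begin{equation}
  \label{eq:conditions}
  \rho\le\frac{c_1\delta}{\ell^2\Phi},\qquad\sigma\le\frac{c_1\sqrt\delta}{\ell\sqrt\Phi}\,\epsilon ,
\end{equation}
where $c_1\le1/32$ is fixed in the next proof. Let $B$ be the complex ball $|\theta-\theta^*|<32\rho$, which lies in $2\Omega$ when $\theta^*\in\Omega$.

The iterates are not Gaussian, so Theorem 1 cannot be applied to them. We apply it only at $\theta^*$, and use the higher derivatives to carry the conclusion to all of $B$.

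\textbf{Lemma 2}

With probability at least $\pi_\Omega-\delta$, we have $\theta^*\in\Omega$ and, for all $\theta\in B$, $\mu\ge\epsilon$ and $a\in\Cx^N$,
\begin{eqnarray}
  \label{eq:flat}
  |\Pi_\mu(\theta)-\Pi_\mu(\theta^*)| & \le & \eta,\\
  \label{eq:noise}
  |e^TJ(\theta)a| & \le & \eta\epsilon\left(|J(\theta)a|^2+\mu^2|a|^2\right)^{1/2}.
\end{eqnarray}

\textbf{Proof}

There are at most $3\ell$ scales $\mu_i=2^i\epsilon$ with $i\ge0$ and $\mu_i\le\max(\epsilon,\sqrt\beta)$. Put $L=6c_0\ell\Phi/\delta$. Since $\Phi(\mu_i^2)\le\Phi$, Theorem 1 shows that with probability at least $\pi_\Omega-\delta/2$ we have $\theta^*\in\Omega$ and $\Gamma(\omega_{\mu_i},\theta^*)\le L$ for all $i$. Fix such a $\theta^*$. If $c_1$ is small enough then $32\rho L\le\eta/4$, so each $\omega=\omega_{\mu_i}$ satisfies
\begin{equation}
  \label{eq:series}
  |\omega(\theta)-\omega(\theta^*)|\le\sum_{k\ge1}\frac{(32\rho)^k}{k!}|\nabla^k\omega(\theta^*)|_F\le\frac\eta2|\omega(\theta^*)|\qquad\textrm{on }B .
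\end{equation}

For two subspaces of equal dimension, the norm of the difference of their projections is the greatest distance from a unit vector of one to the other subspace\cite{Golub}. A unit vector $x\in T_{\mu_i}(\theta)$ has $x\wedge\omega(\theta)=0$, so its distance from $T_{\mu_i}(\theta^*)$ is
\[ \frac{|x\wedge\omega(\theta^*)|}{|\omega(\theta^*)|}=\frac{|x\wedge(\omega(\theta^*)-\omega(\theta))|}{|\omega(\theta^*)|}\le\frac\eta2 . \]
If $\mu_i\le\mu\le2\mu_i$, the planes $T_\mu$ are the images of the planes $T_{\mu_i}$ under one diagonal map of condition number at most $2$, which at most doubles this bound. For $\mu\ge\sqrt\beta$ we note that $|J-J(\theta^*)|\le2\sqrt\beta$ on the ball of radius $3$ about $\theta^*$. The Schwarz lemma then gives $|A_\mu(\theta)-A_\mu(\theta^*)|\le|\theta-\theta^*|\le\eta$, while $|A_\mu(\theta)a|\ge|a|$. This proves Eq.~(\ref{eq:flat}).

It suffices to prove Eq.~(\ref{eq:noise}) for $\mu=\epsilon$, where it says that $|(e,0)^Tx|\le\eta\epsilon|x|$ for $x\in T_\epsilon(\theta)$. Let $\omega=\omega_\epsilon$. Choose a real orthonormal basis $f_1,\dots,f_N$ of $T_\epsilon(\theta^*)$ and one of its orthogonal complement, and let $e_\parallel$ and $e_\perp$ be the coordinates of $(e,0)$ in them. By Eq.~(\ref{eq:flat}), $T_\epsilon(\theta)$ is the graph of a linear map $S(\theta)$ from $T_\epsilon(\theta^*)$ to its complement. Hence $|(e,0)^Tx|\le Z|x|$, where
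\[ Z=|e_\parallel|+\sup_{\theta\in B}|S(\theta)^Te_\perp| . \]
In terms of the singular values $s_j$ of $J(\theta^*)$,
\[ \Ex|e_\parallel|^2\le\sigma^2\sum_j\frac{s_j^2}{s_j^2+\epsilon^2}\le\sigma^2\sum_j\log(1+s_j^2/\epsilon^2)\le\sigma^2\Phi . \]

For the second term of $Z$, write $\omega=\chi\,(f_1+Sf_1)\wedge\cdots\wedge(f_N+Sf_N)$. The scalar $\chi$ is the coordinate of $\omega$ along $f_1\wedge\cdots\wedge f_N$, so $|\chi|\ge|\omega(\theta^*)|/2$ on $B$. The entries of $W=\chi S$ are, up to sign, distinct coordinates of $\omega$ in an orthonormal basis. Thus $\Ex|\nabla^k(W^Te_\perp)|_F^2\le\sigma^2|\nabla^k\omega|_F^2$ at $\theta^*$, and $W(\theta^*)=0$. Summing the Taylor series of $W^Te_\perp$ with Minkowski's inequality and Eq.~(\ref{eq:series}), we find that $\sup_B|S^Te_\perp|$ has root mean square at most $\eta\sigma$. Therefore $\Ex Z^2\le4\sigma^2\Phi$. By Markov's inequality and Eq.~(\ref{eq:conditions}), $Z>\eta\epsilon$ has probability at most $\delta/2$ if $c_1$ is small enough.

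The remaining arguments are deterministic, and in Lemmas 3 to 5 we assume the conclusions of Lemma 2. By the \emph{$\mu$-length} of a path we mean the length of its image under $F_\mu$. We first parameterize the graph by its tangent plane.

\textbf{Lemma 3}

Let $\theta$ be real with $|\theta-\theta^*|\le2\rho$, let $\mu\ge\epsilon$, and put $H(\theta')=\Pi_\mu(\theta)[F_\mu(\theta')-F_\mu(\theta)]$. There is a holomorphic map $\psi$ from $\{\xi\in T_\mu(\theta):|\xi|<16\rho\}$ to $B$, real at real points, such that $\psi(0)=\theta$ and
\[ F_\mu(\psi(\xi))=F_\mu(\theta)+\xi+w(\xi),\qquad w(\xi)\perp T_\mu(\theta). \]
The derivative of $F_\mu\circ\psi$ has norm at most $3/2$, and
\begin{equation}
  \label{eq:w}
  |w(\xi)|\le\frac{3\eta}{16\rho}|\xi|^2,\qquad|(e,0)^Tw(\xi)|\le\frac{3\eta\epsilon}{16\rho}|\xi|^2 .
\end{equation}
If $\theta'$ is joined to $\theta$ by a path in $B$ of $\mu$-length less than $16\rho$, then $\theta'=\psi(H(\theta'))$.

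\textbf{Proof}

By Eq.~(\ref{eq:flat}), $|(1-\Pi_\mu(\theta))A_\mu(\theta')a|\le2\eta|A_\mu(\theta')a|$ for $\theta'\in B$. Hence
\[ |H'(\theta')a|\ge\tfrac23|A_\mu(\theta')a|\ge\tfrac23|a| , \]
and $H$ is locally biholomorphic. For $|\xi|<16\rho$, the solution of $d\theta'/d\tau=H'(\theta')^{-1}\xi$ starting at $\theta$ has speed less than $24\rho$. It stays within $26\rho$ of $\theta^*$ and so exists up to $\tau=1$. Its endpoint $\psi(\xi)$ depends holomorphically on $\xi$, is real for real $\xi$, and satisfies $H(\psi(\xi))=\xi$.

The same inequalities bound the derivative of $F_\mu\circ\psi$ by $3/2$ and that of $w$ by $3\eta$. By Eq.~(\ref{eq:noise}) at $\psi(\xi)$ and at $\theta$, the derivative of $(e,0)^Tw$ is bounded by $(3/2+1)\eta\epsilon$. So $|w|\le48\eta\rho$ and $|(e,0)^Tw|\le48\eta\epsilon\rho$. Both functions vanish to second order at $\xi=0$, and the Schwarz lemma gives Eq.~(\ref{eq:w}).

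Finally, if a path $\gamma$ from $\theta$ has $\mu$-length less than $16\rho$, then $H\circ\gamma$ stays in the domain of $\psi$. The paths $\gamma$ and $\psi\circ H\circ\gamma$ are two lifts of $H\circ\gamma$ through a local homeomorphism with the same initial point, so they coincide.

Small curvature at one scale does not stop a thin ribbon from returning close to itself and creating a false minimum. We exclude this by descending through the scales, starting where the damping makes the graph obviously unfolded.

\textbf{Lemma 4}

Let $\theta$ be real, and suppose that $d=\theta-\theta^*$ has $|d|\le2\rho$. Put $u=y(\theta)-y(\theta^*)$, $U=\max(|u|,\epsilon)$ and $\nu=U/\rho$. Then $|e^Tu|\le4\eta U^2$, and there is $z\in\R^N$ such that, with $J=J(\theta)$,
\begin{equation}
  \label{eq:cone}
  |u-Jz|\le8\eta U,\qquad|d-z|\le8\eta\rho,\qquad|Jz|^2+\nu^2|z|^2\le5U^2 .
\end{equation}

\textbf{Proof}

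Note that $\nu\ge\epsilon$, and that $|F_\mu(\theta)-F_\mu(\theta^*)|\le\sqrt5\rho$ for all $\mu\ge\nu$. We claim that for every such $\mu$, some path in $B$ from $\theta^*$ to $\theta$ has $\mu$-length at most $4\rho$. If $\mu\ge\sqrt\beta$, the straight segment has $\mu$-length at most $2\sqrt2\rho$. Suppose that $\mu\ge\nu$ and that the claim holds for $2\mu$. The path it provides has $\mu$-length at most $8\rho$. Lemma 3, centered at $\theta^*$, then shows that $\theta=\psi(\xi)$ with $|\xi|=|H(\theta)|\le\sqrt5\rho$. The path $\psi(\tau\xi)$, $0\le\tau\le1$, has $\mu$-length at most $\frac32\sqrt5\rho<4\rho$. The claim follows by repeated halving.

Take the path for $\mu=\nu$. The chord $(u/\nu,d)$ is the integral of the tangent vector to its image, so Eqs.~(\ref{eq:flat}) and (\ref{eq:noise}) give
\[ |(1-\Pi_\nu(\theta))(u/\nu,d)|\le8\eta\rho,\qquad|e^Tu|/\nu\le4\eta\epsilon\rho . \]
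All the assertions follow on defining $z$ by $\Pi_\nu(\theta)(u/\nu,d)=(Jz/\nu,z)$.

We next analyze a single step. Besides showing that the cost falls, we must show that the iterates do not drift out of the ball along sloppy directions. The drift has to be charged to the decrease in cost, since for small $p$ there may be very many steps.

\textbf{Lemma 5}

In the setting of Lemma 4, suppose that $|u|>\epsilon$. Then $g\ne0$ at $\theta$. Let $\Delta=x\rho/3$ with $0<x\le1$, let $\lambda$ and $\theta_+$ be computed as in Algorithm 1, and put $t^2=\lambda\Delta^2$. Then
\begin{eqnarray}
  \label{eq:t}
  x/9\ \le\ t^2/|u|^2 & \le & 4,\\
  \label{eq:drift}
  |\theta_+-\theta^*|^2-|d|^2 & \le & 140\,\eta\rho^2\,t^2/|u|^2 ,
\end{eqnarray}
and the step is accepted whenever $x\le x_*=\exp(-2\ell/(2p+1))$.

\textbf{Proof}

\emph{Size of the damping.} For $s>0$ define
\[ t(s)=\left[g^T(J^TJ+s^2)^{-1}g\right]^{1/2}=\max_{a\ne0}\frac{r^TJa}{(|Ja|^2+s^2|a|^2)^{1/2}} . \]
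Since $r=u+e$, Eqs.~(\ref{eq:noise}) and (\ref{eq:cone}) give $r^TJz\ge(1-11\eta)|u|^2$. Taking $a=z$, we find $t(\nu)\ge|u|/3=\nu\rho/3$, and in particular $g\ne0$. The function $t(s)/s$ is strictly decreasing, and Eq.~(\ref{eq:radius}) says that $t(\mu)/\mu=\Delta\le\rho/3$ for $\mu=\sqrt\lambda$. Hence $\mu\ge\nu$. The function $s\,t(s)$ is nondecreasing, so $\mu^2\Delta\ge\nu^2\rho/3$, that is,
\begin{equation}
  \label{eq:mu}
  \mu\ge\frac{\nu}{\sqrt x}\ge\frac{|u|}{\rho}\ge\epsilon .
\end{equation}
This gives the lower bound in Eq.~(\ref{eq:t}). We also have
\begin{equation}
  \label{eq:tangent}
  t^2=r^T(1-P)r,\qquad e^T(1-P)e\le\eta^2|u|^2,
\end{equation}
the second by Eq.~(\ref{eq:noise}). Hence $t\le(1+\eta)|u|$, which gives the upper bound.

\emph{Size of the corrections.} Apply Lemma 3 at $\theta$ with this $\mu$. Put $R=(r/\mu,0)$ and $\xi=-\Pi_\mu(\theta)R=A_\mu\delta\theta_1$, so that $|\xi|=\Delta$. Multiplying $H(\psi(\tau\xi))=\tau\xi$ by $\lambda A_\mu(\theta)^T$ gives Eq.~(\ref{eq:curve}). Thus $\theta(\tau)=\psi(\tau\xi)$ for $|\tau|<48/x$. For $j\ge2$, $\delta\theta_j$ is a Taylor coefficient of the last $N$ components of $w(\tau\xi)$, and $|w|\le48\eta\rho$. Cauchy's estimate gives $|\delta\theta_j|\le3\eta\Delta(x/48)^{j-1}$, so
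\begin{equation}
  \label{eq:tail}
  \sum_{j>i}|\delta\theta_j|\le4\eta\Delta\,(x/48)^i\qquad(i\ge1).
\end{equation}
Since $|\delta\theta_1|\le\Delta$, the point $\theta_+$ lies in $B$.

\emph{Acceptance.} Let $x\le x_*$. By Eq.~(\ref{eq:mu}), $|A_\mu|\le1+\sqrt x\exp\ell$ on $B$. By Eq.~(\ref{eq:tail}), the segment from $\psi(\xi)$ to $\theta_+$ has $\mu$-length at most
\[ 4\eta\Delta\,x^p\,(1+\sqrt x\exp\ell)\le8\eta\Delta\le\Delta/4 . \]
The curve from $\theta$ to $\psi(\xi)$ has $\mu$-length at most $3\Delta/2$. Lemma 3 therefore gives $\theta_+=\psi(\xi')$, where $\xi'=H(\theta_+)$ is real and $|\xi'-\xi|\le\Delta/4$. Write $w=w(\xi')$. The first $M$ components of $R+\xi'+w$ are $r(\theta_+)/\mu$, and $R^T\xi'=-\xi^T\xi'$. Hence
\[ |r(\theta_+)|^2/\lambda\le|R+\xi'+w|^2=|r|^2/\lambda-\Delta^2+|\xi'-\xi|^2+2R^Tw+|w|^2 . \]
By Eqs.~(\ref{eq:w}) and (\ref{eq:mu}), $|w|\le3\eta|\xi'|$ and
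\[ |R^Tw|\le\frac{|u|+\epsilon}{\mu}\,\frac{3\eta}{16\rho}|\xi'|^2\le\eta|\xi'|^2 . \]
The last three terms thus total at most $\Delta^2/2$, and the step is accepted.

\emph{Drift.} Now let $x\in(0,1]$ be arbitrary, and write $v=\delta\theta_1=-J^TPr/\lambda$. We have $PJz=Jz'$ for $z'=\lambda G^{-1}z$, with $|z'|\le|z|$ and $|Jz'|\le|Jz|$. So $|e^TPJz|\le3\eta|u|^2$ by Eqs.~(\ref{eq:noise}) and (\ref{eq:cone}), and
\[ \lambda z^Tv=-u^TPJz-e^TPJz\le-u^TPu+11\eta|u|^2 . \]
Using $(a+b)^2\le\frac32a^2+3b^2$ and Eq.~(\ref{eq:tangent}),
\[ \lambda|v|^2=r^TP(1-P)r\le\tfrac32u^TPu+3\eta^2|u|^2 . \]
Also $2(d-z)^Tv\le16\eta\rho\Delta$. By Eq.~(\ref{eq:tail}) the corrections of order two and higher total at most $\eta\Delta/12$, so $|\theta_+-\theta^*|^2\le|d+v|^2+\eta\rho\Delta$. Adding these estimates and using $\Delta=t/\mu$,
\begin{eqnarray*}
  |\theta_+-\theta^*|^2-|d|^2 & \le & \frac{23\eta|u|^2-\frac12u^TPu}{\lambda}+\frac{17\eta\rho t}{\mu}\\
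  & \le & \frac{32\eta|u|^2-\frac12u^TPu}{\lambda}+\frac{9\eta\rho^2t^2}{|u|^2}.
\end{eqnarray*}
Eq.~(\ref{eq:tangent}) gives $u^T(1-P)u\le2t^2+2\eta^2|u|^2$, whence $|u|^2\le2u^TPu+4t^2$. As $64\eta\le1/2$, the first numerator in the last line is at most $128\eta t^2$. Since $1/\lambda\le\rho^2/|u|^2$, Eq.~(\ref{eq:drift}) follows.

These Lemmas combine to give our second main result.

\textbf{Theorem 2}

Let the data satisfy Eq.~(\ref{eq:data}), and let $\rho$ and $\sigma$ satisfy Eq.~(\ref{eq:conditions}). With probability at least $\pi_\Omega-\delta$, the following holds for every order $p\ge1$ and every real starting point with $|\theta_0-\theta^*|\le\rho$. Algorithm 1 with $\hat\Delta=\rho/3$ reaches an iterate with
\begin{equation}
  |y(\theta_k)-y(\theta^*)|\le\epsilon,\qquad C(\theta_k)\le C(\theta^*)+\epsilon^2,\qquad|\theta_k-\theta^*|\le2\rho ,
\end{equation}
after a number of iterations, rejected ones included, satisfying
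\begin{equation}
  \label{eq:count}
  k\le1100\,\ell\left(3+\sqrt\beta/\epsilon\right)^{2/(2p+1)} .
\end{equation}
In particular $k=O(\ell)$ if $p\ge\ell$. On the same event, every stationary point of $C$ within $2\rho$ of $\theta^*$ has $|y(\theta)-y(\theta^*)|\le\epsilon$.

\textbf{Proof}

We work on the event of Lemma 2. The statement about stationary points is the first assertion of Lemma 5. Put $E=2C(\theta)-2C(\theta^*)=|u|^2+2e^Tu$. Within $2\rho$ of $\theta^*$, Lemma 4 shows that $E\le2\epsilon^2$ if $|u|\le\epsilon$, and that $|u|^2/2\le E\le2|u|^2$ otherwise.

Let a subscript $j$ denote the value at iteration $j$. Suppose that $|d_j|\le2\rho$ and $|u_j|>\epsilon$ for all $j\le k$. An accepted step with $j<k$ has $E_j-E_{j+1}\ge t_j^2/2$, so
\[ \frac{t_j^2}{|u_j|^2}\le4\,\frac{E_j-E_{j+1}}{E_j}\le4\log\frac{E_j}{E_{j+1}} . \]
We have $E_0\le2\beta\rho^2\le2\beta$ and $E_k\ge\epsilon^2/2$. Using Eq.~(\ref{eq:t}) for the step $j=k$, we obtain
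\begin{equation}
  \label{eq:sum}
  \sum_{j\le k\ {\rm accepted}}\frac{t_j^2}{|u_j|^2}\le4\log(4\beta/\epsilon^2)+4\le20\,\ell .
\end{equation}
Eq.~(\ref{eq:drift}) now gives $|d_{k+1}|^2\le\rho^2+2800\,\eta\ell\rho^2<4\rho^2$. By induction, the iterates stay within $2\rho$ of $\theta^*$ up to and including the first with $|u|\le\epsilon$.

It remains to count the iterations $j\le k$. By Lemma 5 a rejection requires $x_j>x_*$. Since $x_0=1$, we have $x_j\ge x_*/4$ for all $j\le k+1$. By Eqs.~(\ref{eq:t}) and (\ref{eq:sum}), the number of accepted steps is then $n_a\le720\,\ell/x_*$. The number $n_r$ of rejected steps satisfies $x_*/4\le x_{k+1}\le2^{n_a}4^{-n_r}$, so $n_r\le n_a/2+1+\ell$. Therefore $k+1=n_a+n_r\le1100\,\ell/x_*$. The first iterate with $|u|\le\epsilon$ thus exists and satisfies Eq.~(\ref{eq:count}), which proves the theorem.

To see what the bounds mean, consider sloppy models of the kind studied in references \cite{TMS2010,Quinn}, which sample an analytic function at times $t_m\in[-1,1]$. Let $y_m(\theta)=f(t_m,\theta)/\sqrt M$, with $f$ holomorphic and bounded by $1$ on $\{|t|<2\}\times5\Omega$. On $4\Omega$, the derivative of $f$ along any unit parameter direction is bounded by $1$, so we may take $\beta=1$. The $j$th Taylor coefficient in $t$ of this derivative is at most $2^{-j}$. Hence $J$ is within $2^{1-j}$ of a matrix of rank at most $j$, and
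\begin{equation}
  \Phi(\lambda)\le1+\sum_{j\ge0}\log\left(1+4^{1-j}/\lambda\right)=O\left(\log^2(2+1/\lambda)\right)
\end{equation}
for any $N$ and $M$. For small $\lambda$ and $\epsilon$, the typical turning rate is then $O(\log^2(1/\lambda))$, and the basin has radius at least of order $\delta/\log^4(1/\epsilon)$. If each measurement of $f$ carries independent noise of unit variance, then $\sigma=M^{-1/2}$ and $\Ex|r(\theta^*)|^2=1$. Despite these large residuals, the algorithm with $p=\lceil\ell\rceil$ reaches a prediction error $O(\log^2M/\sqrt{\delta M})$ with $O(\log M)$ Jacobians.

Theorem 2 has limits that should be kept in view. It is local, and the step bound must be matched to the radius $\rho$. It gives convergence of the predictions and not of the parameters, which the data may not determine. It permits large random residuals, but not a large systematic misfit. We have also made no attempt to obtain practical constants.

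\section{Sharpness and relation to other results}
\label{sec:relation}

Models with one parameter already show how far the two theorems can be improved. In this section $N=1$, $\Omega$ is the unit disc, and $n\ge1$. Call the multiples of $\pi/n$ in $[-1/2,1/2]$ \emph{nodes}. There are at least $n/2\pi$ of them, and the Gaussian density exceeds $1/5$ on $(-1,1)$.

For Theorem 1, take $y=\sqrt\lambda\,(a/n)\cos n\theta$ with $1\le a\le\exp n$. Then $\Phi(\lambda)\le12n$ and
\[ \kappa_\lambda(\theta)=\frac{an\,|\cos n\theta|}{1+a^2\sin^2n\theta}. \]
This exceeds $L=an/2$ within $1/(2an)$ of every node. Hence
\[ \Pr[\,\theta\in\Omega\ \textrm{ and }\ \kappa_\lambda>L\,]\ge\frac1{10\pi a}\ge\frac1{240\pi}\,\frac{\Phi(\lambda)}{L}. \]
So Eq.~(\ref{eq:thm1}) is sharp up to its constant, in both $\Phi$ and $L$, even as a bound on $\kappa_\lambda$ alone.

For Theorem 2, take $e=0$, $\rho\le1/n$ and
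\begin{equation}
  \label{eq:example}
  y(\theta)=\epsilon\left(100\rho^{-2}\cos n\theta,\ 4\theta/\rho\right).
\end{equation}
Let $\theta^*=\theta_c+s$, where $\theta_c$ is a node and $\rho/4\le s\le\rho/3$. At the mirror point $\theta_c-s$ the first residual vanishes, and $|r|\le8\epsilon/3$. Since $ns\le1/3$, we have $\cos ns-\cos2ns\ge1-\cos ns\ge0.49\,s^2$, so $|r|>3\epsilon$ at both $\theta_c-2s$ and $\theta_c$. The cost therefore has a local minimum between these two points. Its distance from $\theta^*$ is strictly between $\rho/4$ and $\rho$, and the second residual shows that its prediction error exceeds $\epsilon$. The algorithm started there does not move.

These values of $\theta^*$ have probability at least $n\rho/(120\pi)$. If $\rho\ge\exp(-n)$, then $\Phi(\epsilon^2)=O(n)$, so the conclusion of Theorem 2 fails inside $\Omega$ with probability at least $c_2\Phi\rho$. The theorem bounds this probability by $\ell^2\Phi\rho/c_1$. The radius in Eq.~(\ref{eq:conditions}) is thus optimal up to the factor $\ell^2$, and we do not know whether that factor can be removed.

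The same example shows that some true parameters must be excluded. With $n=1$ and $\rho=10\sqrt\epsilon\le1$, it becomes $y=(\cos\theta,\frac25\sqrt\epsilon\,\theta)$, for which $\beta$ is bounded and $\Phi=O(\log(1/\epsilon))$. For some $\theta^*$ this model has a false minimum within $10\sqrt\epsilon$. The typical radius and the worst radius therefore differ as a power of $1/\log(1/\epsilon)$ differs from a power of $\epsilon$.

Among existing convergence results, Theorem 2 is closest to that of Hanke\cite{Hanke}, and our drift estimate is modeled on the monotonicity of the error in that theory. The tangential cone condition assumed there requires $y(\theta)-y(\theta^*)$ to be close, in relative terms, to $J(\theta)(\theta-\theta^*)$. This fails along the floor of a narrow curved canyon, where the straight chord cuts into the canyon wall. Eq.~(\ref{eq:cone}) asks only that $y(\theta)-y(\theta^*)$ be close to $J(\theta)z$ for some $z$ near $\theta-\theta^*$. This small freedom absorbs the parameter-effects curvature, and turns a hypothesis into a typical property of all analytic models.

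Randomness has been used before to improve on worst-case bounds, in the probabilistic theory of condition numbers\cite{BC} and in the smoothed analysis of the Gauss-Newton method by Cortild and Cartis\cite{Cortild}. There a random problem, or a random perturbation, removes the degeneracy. Here the model is left unchanged, and its Jacobian may be arbitrarily ill-conditioned at every point. By contrast, when the Jacobian is only assumed to be Lipschitz, the worst-case number of Jacobians needed by Gauss-Newton methods grows as the inverse square of the smallest singular value\cite{Yudin}.

Higher order corrections have been studied numerically by Brooks\cite{Brooks} and, with a different curve, by Liu and Zhang\cite{Liu}. In a two-parameter canyon, Brooks measured iteration counts growing with the anisotropy to the powers $0.660$, $0.392$, $0.265$ and $0.203$ for $p=1,\dots,4$. These are close to the exponents $2/3$, $2/5$, $2/7$ and $2/9$ in Eq.~(\ref{eq:count}), although we have proved only the upper bound. Lemma 3 explains why high orders are useful for general models. Each correction in Eq.~(\ref{eq:recursion}) applies the large matrix $G^{-1}J^T$ once more, and yet near a typical point the series converges over a distance that depends on $\lambda$ only through logarithms.

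\section{Conclusion}
\label{sec:conclusion}

We have shown that the small-curvature approximation is a consequence of analyticity. Damping bounds the Pl\"ucker vector of the model graph from below, so that it behaves like a polynomial of degree $\Phi$. The tangent plane then turns at a rate of order at most $\Phi$ at most parameter values, however ill-conditioned the model may be.

Applied at all scales of the damping, this bound gives a basin of attraction of inverse polylogarithmic radius around a typical true parameter, even with large noisy residuals. Within it the Levenberg-Marquardt iteration converges with no assumption on the rank or conditioning of the Jacobian, and geodesic corrections of logarithmic order make the number of Jacobian evaluations logarithmic in the accuracy.

\end{document}
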